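# Ordering the variables of separable problems with linear and box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable convex problems with prefix-sum and box constraints are easy to solve once the order of the variables is fixed. We ask which order is best. Individual boxes make this question strongly NP-hard, even when all costs are multiples of $e^{-x}$. We then give an approximation scheme that chooses the order and the allocation together, meets every constraint exactly, and achieves relative error $\varepsilon$ in time $N^{O(1/\varepsilon)}$. The scheme does not need convexity, and at that level of generality its exponent is optimal under the exponential time hypothesis.

## 1. Introduction

We study the problem

$$
\begin{aligned}
(\mathcal O):\quad \min_{\pi,\,\{x_n\}}\quad &\sum_{n=1}^N f_n(x_n)\\
\text{subject to}\quad &\sum_{i=1}^j x_{\pi(i)}\le \rho_j, && j=1,\dots,N,\\
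& l_n\le x_n\le u_n, && n=1,\dots,N,
\end{aligned}\tag{1}
$$

where $N\ge2$, $\pi$ is a permutation of $\{1,\dots,N\}$, and $l_n$ and $u_n$ may be infinite. Each variable carries its cost and its box with it, while the budgets $\rho_j$ belong to the positions. For fixed $\pi$ and smooth strictly convex $f_n$, this is the problem solved by D'Amico, Sanguinetti and Palomar [1], [2]. We assume only that every nonempty set $\{x\in[l_n,u_n]:f_n(x)\le c\}$ has a least element. This covers the costs admitted in [1], as well as step costs that model discrete transmission modes.

The order is often the designer's to choose. An energy harvesting transmitter that has collected $\rho_j$ by slot $j$ can decide which user to serve in each slot. In multiple-input multiple-output (MIMO) design with quality-of-service targets [3], a unitary rotation mixes the errors of the eigenmodes. By the Schur–Horn theorem, the targets can then be met exactly when the errors satisfy prefix constraints in *some* order. If $f_n=w_n\varphi$ with $\varphi$ decreasing and all boxes are equal, a rearrangement argument shows that the variables should be sorted by increasing $w_n$. That argument fails once each variable has its own box, as in [1].

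Our main contribution is an approximation scheme for $(\mathcal O)$ with arbitrary costs, boxes and budgets (Theorem 1 and Corollary 1). Unless $\mathrm P=\mathrm{NP}$, it cannot be made exact or fully polynomial, even for the exponential costs used as the example in [1] (Theorem 2). The difficulty is that $(\mathcal O)$ couples an assignment with $N$ knapsack-type constraints, none of which may be violated. We overcome it by showing that, after a cheap modification of an optimal solution, every level either has a spare variable below it or cuts off a set of variables from a fixed family of polynomial size.

Earlier algorithms for prefix constraints [1], [2], [4], [5], surveyed in [6], take the order as given. We know of no earlier approximation scheme for $(\mathcal O)$. The closest techniques come from scheduling and from unsplittable flow on a path. Rounding cumulative counts of a fractional assignment goes back to Shmoys and Tardos [7], and on its own it would violate the budgets here. Höhn, Mestre and Wiese [8] repair an underestimated covering profile with a few extra tasks, in quasi-polynomial time. Combining dynamic programming with linear programming wherever slack can be created is an idea used in [9]. We borrow these ideas. The new ingredient is the family of sets in Section 2, together with the duality argument showing that it suffices.

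## 2. Preliminary results

Logarithms are to base two unless written $\ln$. Define

$$
H_x(t)=\sum_n\max\{t-x_n,0\},\qquad R(t)=\max_{1\le j\le N}(jt-\rho_j).
$$

**Lemma 1.** *The following are equivalent:*

- a) *$x$ meets the prefix constraints in some order;*
- b) *$x$ meets them in increasing order;*
- c) *$H_x(t)\ge R(t)$ for all real $t$;*
- d) *$H_x(t)\ge R(t)$ for $t\in\{x_1,\dots,x_N\}$.*

*Proof:* Increasing order minimizes all prefix sums at once. If $x_{(1)}\le\dots\le x_{(N)}$ are the sorted entries, then $\sum_{i\le j}x_{(i)}\ge jt-H_x(t)$ for every $t$, with equality at $t=x_{(j)}$. ∎

We next discretize the costs. Fix a scale $D>0$ and an accuracy $\varepsilon$ with $1/\varepsilon$ an integer. Set

$$
\eta=\frac{\varepsilon D}{4N},\qquad Q=N\Big(\frac4\varepsilon+1\Big),\qquad K=\frac{32}\varepsilon+12,
$$

and let $Z=2^L$ be the least power of two with $Z\ge N$.

The costs are accessed only through a *table* of values $p_n(i)$, for integers $|i|\le Q$. Each entry is a point of the $n$th box or the symbol $+\infty$. The entries are nonincreasing in $i$ and satisfy:

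- **(T1)** $f_n(p_n(i))\le(i+1)\eta$ whenever $p_n(i)$ is finite;
- **(T2)** $p_n(i)\le x$ for every $x$ in the box with $f_n(x)\le i\eta$.

The least element of $\{f_n\le i\eta\}$, or $+\infty$ if this set is empty, is a valid entry. The margin in (T1) leaves room for rational approximations. For running times, the table and the budgets are taken to be rational.

Let $t_1<\dots<t_m$ be the distinct finite entries, which we call *levels*. Then $m\le N(2Q+1)$. Put $t_0=-\infty$, $t_{m+1}=t_m+1$ and $M=\lceil\log m\rceil$.

A *selection* is a vector $\mathbf i=(i_n)$ for which every $x_n=p_n(i_n)$ is finite. Its *price* is $\sum_n i_n$, and its sets are

$$
S_k(\mathbf i)=\{n:p_n(i_n)\le t_k\},\qquad 0\le k\le m .
$$

The associated point $x$ satisfies

$$
H_x(t_1)=0,\qquad H_x(t_{k+1})=H_x(t_k)+(t_{k+1}-t_k)\,|S_k(\mathbf i)|\quad(1\le k\le m).\tag{2}
$$

Feasibility therefore depends only on the sizes of these sets. Their members matter for the price, and we now restrict which members need to be considered.

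For $1\le k<m$ and integers $0\le d_0\le\dots\le d_{L-1}\le k$, define the *staircase set*

$$
T(k,\mathbf d)=\{n:\ p_n(2^h)\le t_{k-d_h}\text{ for some }0\le h<L\}.\tag{3}
$$

Let $\nu(d)$ be the number of binary digits of the odd part of $d$, with $\nu(0)=0$. Call $\mathbf d$ *short* if

$$
\sum_h\nu(d_h)\le G:=4(L+M).
$$

Let $\mathcal F(\kappa)$ consist of all subsets of $\{1,\dots,N\}$ that differ in at most $\kappa$ elements from some $T(k,\mathbf d)$ with $\mathbf d$ short.

**Lemma 2.** *The family $\mathcal F(K+2)$ can be listed in time $N^{O(1/\varepsilon)}$.*

*Proof:* A short $\mathbf d$ is determined by three pieces of data.

- The binary lengths of the $d_h$ form a nondecreasing sequence in $\{0,\dots,M\}$. There are at most $2^{L+M}$ choices.
- The numbers $\nu(d_h)$ have sum at most $G$. There are at most $2^{G+L}$ choices.
- The digits of the odd parts give at most $2^G$ choices.

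The product is $2^{10L+9M}\le(2N)^{10}(2m)^9$. There are fewer than $m$ values of $k$, and at most $(N+1)^{K+2}$ ways to alter a set. ∎

The next lemma is the core of the paper. It is proved in Appendix A.

**Lemma 3.** *Let $\mathbf j$ be a selection with $\sum_n|j_n|\le Q$. There is a selection $\mathbf j'\ge\mathbf j$ with $\sum_n(j_n'-j_n)<Z$ such that, for each $1\le k<m$,*

$$
S_k(\mathbf j')\in\mathcal F(K+2)\qquad\text{or}\qquad|S_k(\mathbf j')|\ge|S_k(\mathbf j)|+1.
$$

## 3. The main result

The algorithm sweeps the levels upwards. Where the first alternative of Lemma 3 holds, it enumerates the set. Where the second holds, the spare variable absorbs the error of rounding a linear program.

A *state* is a triple $(k,S,c)$ with $c$ an integer and $|c|\le NQ$. The initial state is $(0,\emptyset,0)$. In every other state, either $1\le k<m$ and $S\in\mathcal F(K+2)$, or $k=m$ and $S=\{1,\dots,N\}$.

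A *record* at $(k,S,c)$ is a selection for the variables in $S$ that has price at most $c$, has all its values at most $t_k$, and satisfies

$$
H(t_g)\ge R(t_g),\qquad 1\le g\le k+1.
$$

Here $H$ is summed over $S$ only. The *score* of the record is $H(t_{k+1})$.

Suppose that $(k,S,c)$ has a record of score $A$. Let $(k',S',c')$ be a state with $k'>k$ and $S'\supseteq S$. Introduce a variable $\theta_{n,i}\ge0$ for each $n\in S'\setminus S$ and each $i$ with $t_k<p_n(i)\le t_{k'}$. For $k<g\le k'$, put

$$
C_g=|S|+\sum_{p_n(i)\le t_g}\theta_{n,i},\qquad
A_g=A+\sum_{e=k+1}^g(t_{e+1}-t_e)\big(C_e-\mathbb 1_{\{e<k'\}}\big).
$$

We extend the record by solving the linear program

$$
\begin{aligned}
\max_{\theta\ge0}\quad&A_{k'}\\
\text{subject to}\quad&\sum_i\theta_{n,i}=1,&&n\in S'\setminus S,\\
&\sum_{n,i}i\,\theta_{n,i}\le c'-c,\\
&A_g\ge R(t_{g+1}),&&k<g\le k'.
\end{aligned}\tag{4}
$$

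**Lemma 4.** *From a feasible solution of (4), one can compute in polynomial time a record at $(k',S',c')$ with score at least $A_{k'}$.*

*Proof:* Let $\bar C_g$ be the counts of the given solution. Minimize $\sum i\,\theta_{n,i}$ subject to $\theta\ge0$, the equalities in (4), and $C_g\ge\lfloor\bar C_g\rfloor$. The rows of this system are the incidence vectors of a partition and of a chain. The incidence matrix of two laminar families is totally unimodular [10], so an optimal vertex is integral. Its price is at most $c'-c$, because the given solution is feasible for this system.

Append this vertex to the old record. The new values are at least $t_{k+1}$, so $H$ is unchanged at $t_1,\dots,t_{k+1}$. The new counts exceed $\bar C_g-1$ for $g<k'$, and the count at $k'$ is $|S'|=\bar C_{k'}$. By (2), $H(t_{g+1})\ge A_g\ge R(t_{g+1})$ for $k<g\le k'$. ∎

> **Algorithm 1.** Approximate solution of $(\mathcal O)$.
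>
> 1. If $m=0$ or $R(t_1)>0$, report failure. Otherwise list $\mathcal F(K+2)$ and store the empty record at $(0,\emptyset,0)$.
> 2. For $k'=1,\dots,m$ and each state $(k',S',c')$:
>    - a) Solve (4) for every state $(k,S,c)$ that has a record, with $k<k'$ and $S\subseteq S'$.
>    - b) Round each optimal solution by Lemma 4, and store a resulting record of highest score, if there is one.
> 3. Take the record at level $m$ with the least $c$, or report failure if there is none.
> 4. Return $x_n=p_n(i_n)$ and a permutation $\pi$ that sorts $x$ in increasing order.

**Theorem 1.** *Algorithm 1 runs in time $N^{O(1/\varepsilon)}$ times a polynomial in the bit length of the table and the budgets. Any pair it returns is feasible for $(\mathcal O)$. If $(\pi^\circ,x^\circ)$ is feasible and $\sum_n|f_n(x_n^\circ)|\le D$, the algorithm returns a pair with*

$$
\sum_nf_n(x_n)\le\sum_nf_n(x_n^\circ)+\varepsilon D.\tag{5}
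$$

*Proof:* By Lemma 2, there are $N^{O(1/\varepsilon)}$ pairs of states. Each score is a sum of at most $N$ differences of the $t_k$, so its bit length stays polynomial. This gives the running time. Feasibility of the output follows from Lemma 1.

Set $j_n=\lceil f_n(x_n^\circ)/\eta\rceil$. Then $\sum_n|j_n|\le D/\eta+N=Q$. By (T2), $y_n:=p_n(j_n)\le x_n^\circ$. Hence $y$ is feasible and $H_y\ge R$ everywhere. In particular $R(t_1)\le0$, so step 1 succeeds.

Take $\mathbf j'$ from Lemma 3. Let $0=k_0<k_1<\dots<k_r=m$ consist of $0$, $m$, and all intermediate $k$ with $S_k(\mathbf j')\in\mathcal F(K+2)$. Let $c_a$ be the price of $\mathbf j'$ restricted to $S_{k_a}(\mathbf j')$. We claim that the state $(k_a,S_{k_a}(\mathbf j'),c_a)$ receives a record with score at least $H_y(t_{k_a+1})$.

The claim holds for $a=0$. To pass from $k=k_a$ to $k'=k_{a+1}$, let $\theta$ in (4) be the indicator of $\mathbf j'$. Then $C_e=|S_e(\mathbf j')|$. Lemma 3 gives $C_e-1\ge|S_e(\mathbf j)|$ for $k<e<k'$, and $\mathbf j'\ge\mathbf j$ gives $C_{k'}\ge|S_{k'}(\mathbf j)|$. The induction hypothesis and (2) now yield

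$$
A_g\ge H_y(t_{g+1})\ge R(t_{g+1}),\qquad k<g\le k'.
$$

So (4) is feasible with value at least $H_y(t_{k'+1})$, and Lemma 4 completes the induction.

The returned selection therefore has price at most $\sum_nj_n'<\sum_nj_n+2N$. By (T1), its cost is at most

$$
\eta\Big(\sum_nj_n+3N\Big)\le\sum_nf_n(x_n^\circ)+4N\eta,
$$

which is (5). ∎

**Corollary 1.** *Suppose that the optimal value $V^\star$ is attained, and that the costs are all nonnegative or all nonpositive. Given bounds $0<D_-\le|V^\star|\le D_+$, a feasible pair of cost at most $V^\star+2\varepsilon|V^\star|$ is found in $1+\lceil\log(D_+/D_-)\rceil$ runs of Algorithm 1.*

*Proof:* At an optimum, $\sum_n|f_n(x_n^\star)|=|V^\star|$. Try $D=D_-,2D_-,4D_-,\dots$ and keep the best output. One of these values lies between $|V^\star|$ and $2|V^\star|$. ∎

Remark 1 below shows how to obtain the bounds. The next theorem, proved in Appendix B, limits how far Theorem 1 can be improved.

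**Theorem 2.**

a) *Fix a function $\varphi$ that is twice continuously differentiable near a rational point $x_0$, with $\varphi'(x_0)<0$. For costs $f_n=w_n\varphi$ with $w_n>0$, finding an optimal order is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, (5) cannot be achieved in time polynomial in $1/\varepsilon$ and the input length.*

b) *For nonincreasing costs with values in $\{0,1\}$, (5) cannot be achieved in time $N^{o(1/\varepsilon)}$ times a polynomial in the input length, unless the exponential time hypothesis fails.*

Part a) applies to $\varphi(x)=e^{-x}$, to $1/x$ and to $-\ln(1+x)$.

### 3.1. Numerical example and graphical interpretation

The example in [1] has $f_n=w_ne^{-x}$ and $l_n=-\infty$, with

$$
\mathbf w=[2,5,8,0.5],\qquad\mathbf u=[0.4,-1.2,2,-1.8],\qquad\boldsymbol\rho=[0.2,-2,1.1,-1.9].
$$

Three orders give the following solutions.

| Order | $(x_1,x_2,x_3,x_4)$ | Cost |
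|---|---|---|
| $(1,2,3,4)$, as in [1] | $(-0.8,-1.2,1.9,-1.8)$ | $25.273$ |
| $(4,1,2,3)$, by weight | $(-0.2,-1.2,1.3,-1.8)$ | $24.248$ |
| $(4,2,1,3)$ | $(-0.143,-1.2,1.243,-1.8)$ | $24.241$ |

The last order is optimal, because its solution also solves the relaxation that keeps only the boxes and the total budget.

Sorting by weight can do much worse. Take $\mathbf w=[1,2]$, $\mathbf u=[+\infty,-a]$ and $\boldsymbol\rho=[-a,0]$ with $a>0$. Without the prefix constraints, the infimum of the cost is $2e^a$. The weight order adds $e^a$ to this value, whereas the reverse order adds only $e^{-a}$.

To picture (3), draw the decreasing curves $f_n$ in one plane and mark the points $(t_{k-d_h},2^h\eta)$. These are the corners of a staircase whose height doubles at each step to the left. Up to rounding, $T(k,\mathbf d)$ is the set of curves that pass below at least one corner. Lemma 3 says that such a staircase identifies the variables placed at or below level $t_k$, with $O(1/\varepsilon)$ exceptions, at every level that lacks a spare variable.

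### 3.2. Remarks

1) In two common cases, a one-dimensional search gives a number $\tau$ with $\tau\le|V^\star|\le N\tau$, so that $O(\log N)$ runs suffice in Corollary 1.

- For nonnegative costs, let $\tau$ be the infimum of those $c$ for which the least elements of the sets $\{f_n\le c\}$ form a feasible vector.
- For utility maximization, with $f_n\le0$, finite $l_n$ and $f_n(l_n)=0$, let $\tau$ be the largest utility obtainable when only one variable leaves its lower bound.

In both cases, $|V^\star|$ is at least any one term of a suitable feasible solution and at most $N$ times the largest term. It is enough to know $\tau$ within a constant factor.

2) Adding constants to the costs does not change the solutions. After subtracting $\inf f_n$ from each $f_n$, Corollary 1 bounds the error by a fraction of the cost *caused by the prefix constraints*, which may be far smaller than the total cost.

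3) For the convex costs of [1], the algorithm given there can be run on the returned order. This can only lower the cost.

## 4. Conclusions

With individual boxes, choosing the order of the variables is strongly NP-hard, yet it can be done to any fixed relative accuracy in polynomial time with exact feasibility. The exponents in Algorithm 1 are large, and we do not propose it as a practical solver. The lower bound in Theorem 2b) uses nonconvex costs. We leave open whether convex costs allow a running time of the form $g(\varepsilon)N^{O(1)}$.

## Appendix A. Proof of Lemma 3

Call $k\in\{1,\dots,m-1\}$ *bad* if $S_k(\mathbf j)\notin\mathcal F(K)$. A *move* is a pair $(n,i)$ with $j_n<i\le Q$. It has weight $i-j_n$, and it *covers* the interval of indices $k$ for which

$$
p_n(i)\le t_k<p_n(j_n).
$$

We will show that moves of total weight less than $Z$ cover all bad indices.

This implies the lemma. Take such a cover that is minimal under inclusion. It contains at most one move per variable, since two moves of one variable cover nested intervals. It covers each index at most twice, since among three intervals with a common point, one lies in the union of the other two. Define $\mathbf j'$ by applying these moves. Every $S_k$ gains at most two elements, and it gains at least one when $k$ is bad. Both conclusions follow.

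Suppose, for a contradiction, that no such cover exists.

**Step 1: duality.** There are bad indices $b_1\le\dots\le b_Z$, with repetitions allowed, such that

$$
\text{each move }(n,i)\text{ covers }b_s\text{ for at most }i-j_n\text{ values of }s.\tag{6}
$$

If some bad index is covered by no move, repeat that index $Z$ times. Otherwise consider the linear program for a minimum-weight cover. Its matrix has consecutive ones in each column, so it is totally unimodular [10]. The program and its dual therefore have integral optima of equal value, which is at least $Z$. The dual optimum is a multiset of bad indices satisfying (6), and we keep $Z$ of its members.

We will show that some $b_s$ is not bad. Put $b_s=0$ for $s\le0$, and define

$$
\lambda_h(s)=b_s-b_{s-2^h}+1\in[1,m].
$$

For $1\le s\le Z$ and $0\le h<L$, consider the integers $d$ with

$$
b_{s-2^{h+1}}\le b_s-d\le b_{s-2^h}.\tag{7}
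$$

They form an interval of $\lambda_h(s-2^h)$ integers. Let $2^e$ be the largest power of two not exceeding this number, and choose a multiple $d_h(s)$ of $2^e$ in the interval. By (7),

$$
0\le d_0(s)\le\dots\le d_{L-1}(s)\le b_s,
$$

so the set $T_s=T(b_s,\mathbf d(s))$ is defined.

**Step 2: the sequences are short on average.** We have $d_h(s)<\lambda_{h+1}(s)$ and $2^e>\lambda_h(s-2^h)/2$. Hence

$$
\nu(d_h(s))\le2+\log\frac{\lambda_{h+1}(s)}{\lambda_h(s-2^h)}.
$$

This also holds when $d_h(s)=0$, because the ratio is at least one.

Let $\Lambda_h=\sum_{s=1}^Z\log\lambda_h(s)$, so that $0\le\Lambda_h\le ZM$. Since $\lambda_h(s)=1$ for $s\le0$, shifting the index loses only the last $2^h$ terms:

$$
\sum_{s=1}^Z\log\lambda_h(s-2^h)\ge\Lambda_h-2^hM.
$$

Summing over $h$, the terms $\Lambda_h$ telescope and we obtain

$$
\sum_{s=1}^Z\sum_{h=0}^{L-1}\nu(d_h(s))\le2LZ+\Lambda_L-\Lambda_0+(Z-1)M\le\frac{ZG}2.\tag{8}
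$$

**Step 3: the staircase sets are accurate on average.** Fix $n$, and let $\mu$ be the number of $s\in\{1,\dots,Z\}$ with $t_{b_s}<p_n(j_n)$. Then $n\in S_{b_s}(\mathbf j)$ if and only if $s>\mu$. We count the values of $s$ for which $T_s$ misclassifies $n$.

*Suppose $s\le\mu$ and $n\in T_s$.* By (3) and (7), there is an $h$ with

$$
p_n(2^h)\le t_{b_{s-2^h}}<p_n(j_n).
$$

As $t_0=-\infty$, this forces $s-2^h\ge1$. It also shows that $(n,2^h)$ is a move covering $b_{s-2^h},\dots,b_\mu$. By (6),

$$
\mu-s+2^h+1\le2^h-j_n,
$$

that is, $0\le\mu-s<-j_n$. This case occurs for at most $\max\{-j_n,0\}$ values of $s$.

*Suppose $s>\mu$ and $n\notin T_s$.* Let $h\ge0$ be least with $2^h\ge j_n$. If $s>\mu+2^{h+1}$, then $h<L$, and (7) gives

$$
t_{b_s-d_h(s)}\ge t_{b_{\mu+1}}\ge p_n(j_n)\ge p_n(2^h).
$$

This would put $n$ in $T_s$. So this case occurs for at most $2^{h+1}\le4\max\{j_n,0\}+2$ values of $s$.

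Each $n$ is thus misclassified at most $4|j_n|+2$ times. Writing $\triangle$ for the symmetric difference, we get

$$
\sum_{s=1}^Z|T_s\,\triangle\,S_{b_s}(\mathbf j)|\le4Q+2N=\frac{NK}2\le\frac{ZK}2.\tag{9}
$$

**Step 4: conclusion.** By (8) and (9), some $s$ satisfies

$$
\frac1G\sum_h\nu(d_h(s))+\frac1K\,|T_s\,\triangle\,S_{b_s}(\mathbf j)|\le1.
$$

For this $s$, the sequence $\mathbf d(s)$ is short and $S_{b_s}(\mathbf j)\in\mathcal F(K)$. This contradicts the fact that $b_s$ is bad. ∎

## Appendix B. Proof of Theorem 2

**Part a).** We reduce from exact cover by 3-sets, which is NP-complete [11]. Given $3q$ elements and a list of triples, it asks whether some of the triples partition the elements. We may assume that each element lies in a triple and, by listing every triple twice, that it lies in at least two.

*An assignment problem.* Build a multigraph with one vertex for each element, one for each triple, and one sink. Number the vertices $1,\dots,P$. Join each triple to its three elements, and join it to the sink by three parallel edges. Let $N$ be the number of edges.

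Each end of each edge has a label. At a triple, the three sink edges have labels $1,1,-2$. All other labels are zero. The quota $\kappa_v$ of a vertex is $3$ for a triple, its degree minus one for an element, and $3q$ for the sink. The quotas are positive and sum to $N$.

Call an assignment of each edge to one of its ends *balanced* if every vertex $v$ receives $\kappa_v$ edges whose labels at $v$ sum to zero. In a balanced assignment, a triple receives either its three element edges or its three sink edges. An element meets its quota exactly when one of its triples is of the first kind. When all elements do so, there are $q$ such triples and the sink meets its quota too. Thus a balanced assignment exists if and only if an exact cover does.

*Linear costs.* Define

$$
\ell_v(z)=(v-P-1)z-3v^2,\qquad\Phi(z)=\max_{1\le v\le P}\ell_v(z).
$$

The function $\Phi$ is convex. Its affine pieces are $\ell_1,\dots,\ell_P$, with kinks at $6v+3$ for $1\le v<P$.

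Suppose edge $n$ joins $v<v'$. Let $a_n$ be $6v$ plus its label at $v$, and let $b_n$ be $6v'$ plus its label at $v'$. Let $g_n$ be the affine function that equals $\Phi$ at $a_n$ and $b_n$. Its slope is $-w_n$, with $1\le w_n\le P$. A kink lies strictly between $a_n$ and $b_n$, so $g_n\ge\Phi$ on $[a_n,b_n]$, with equality only at the endpoints.

Let $v(1)\le\dots\le v(N)$ list each vertex $v$ exactly $\kappa_v$ times, and set $r_j=6\sum_{i\le j}v(i)$. Consider $(\mathcal O)$ with variables $z_n$, costs $g_n$, boxes $[a_n,b_n]$ and budgets $r_j$. Its feasibility is tested by applying Lemma 1 to the vector $(a_n)$.

For a feasible pair $(\pi,z)$, let $s_v\ge0$ be the slack in the prefix constraint with index $\kappa_1+\dots+\kappa_v$. Put $\Gamma=\sum_v\kappa_v\ell_v(6v)$. Summation by parts gives $\sum_i\ell_{v(i)}(z_{\pi(i)})=\Gamma+\sum_vs_v$. Therefore

$$
\sum_ng_n(z_n)-\Gamma=\sum_n(g_n-\Phi)(z_n)+\sum_i(\Phi-\ell_{v(i)})(z_{\pi(i)})+\sum_vs_v.\tag{10}
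$$

All terms on the right are nonnegative. They all vanish exactly when the following three conditions hold:

- every $z_n$ is an endpoint of its box;
- the endpoint in position $i$ belongs to vertex $v(i)$;
- the labels chosen at each vertex sum to zero.

Such a pair gives a balanced assignment. Conversely, take the endpoints of a balanced assignment in increasing order. The values belonging to vertex $v$ are consecutive, increasing and have mean $6v$. All prefix constraints therefore hold, and the cost is $\Gamma$.

For a fixed feasible order, the linear program in $z$ has a totally unimodular matrix and integer bounds, so it has an integral optimum. At an integral point, each nonzero term in (10) is at least $1/(6P)$, because $b_n-a_n<6P$. Hence the optimal cost of each feasible order is either $\Gamma$ or at least $\Gamma+1/(6P)$.

*Passing to $\varphi$.* Substitute $x_n=x_0+\delta z_n$. The boxes become $[x_0+\delta a_n,\,x_0+\delta b_n]$ and the budgets become $\rho_j=jx_0+\delta r_j$. Let $\beta=-\varphi'(x_0)>0$. Uniformly on the boxes, Taylor's formula gives

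$$
\sum_nw_n\varphi(x_n)=\text{const}+\delta\beta\sum_ng_n(z_n)+O(\delta^2NP^3).
$$

Choose $\delta=1/(CNP^4)$, where the integer $C$ depends only on $\varphi$ and $x_0$ and is large enough that the remainder is at most $\delta\beta/(24P)$ in absolute value.

Suppose that an exact cover exists. Any feasible pair within $\delta\beta/(24P)$ of the optimum then has linear cost at most $\Gamma+1/(8P)$. Its order must have linear optimum $\Gamma$, which we can check by linear programming. If no exact cover exists, no order passes this check.

All data have polynomially bounded numerators and denominators, which proves strong NP-hardness. Finally, $\sum_n|f_n(x_n)|=O(NP)$ on the boxes, so (5) gives the required accuracy with $1/\varepsilon$ polynomial in $N$.

**Part b).** The $d$-SUM problem asks whether some $d$ of $N$ positive integers $s_1,\dots,s_N$ sum to a target $T$. Pătraşcu and Williams [12] proved that an $N^{o(d)}$-time algorithm for $d<N^{0.99}$ and numbers of $O(d\log N)$ bits would refute the exponential time hypothesis. Our reduction uses two opposing constraints, an idea from the two-dimensional knapsack reduction of Kulik and Shachnai [13].

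Take an integer $E>2\sum_ns_n$ and set

$$
l_n=-E-s_n,\qquad u_n=-2s_n,\qquad\rho_d=-dE-T,\qquad\rho_N=\sum_nu_n-dE+T.
$$

The remaining budgets are zero, which makes their constraints redundant. Let $f_n=1$ on $[l_n,u_n)$ and $f_n(u_n)=0$.

A variable of cost one may be lowered to $l_n$ at no extra cost. Let $U$ be the set of these variables. If $|U|<d$, the constraint with budget $\rho_d$ fails. If $|U|=d$, then in increasing order the two constraints read

$$
\sum_{n\in U}s_n\ge T\qquad\text{and}\qquad\sum_{n\in U}s_n\le T.
$$

A feasible pair of cost at most $d$ therefore exists exactly when the $d$-SUM instance has a solution. Since costs are integers, (5) with $D=d$ and $\varepsilon=1/(2d)$ decides that instance. ∎
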